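\documentclass[a4paper,11pt]{amsart}

\usepackage[left=2.7cm, right=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\RS}{\mathit{RS}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\IRS}{\mathit{IRS}}
\newcommand{\Max}{\mathrm{Max}}

\begin{document}

\title{The identities of multigranular rough set lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the lattices that can be embedded into a lattice of optimistic multigranular rough sets of $n$ equivalences. For each finite $n$ they form a variety, and for $n \geq 2$ this variety cannot be defined by identities in finitely many variables. If the negation of rough sets is taken as an additional operation, then for each $n$ two identities characterize the embeddable polarity lattices. We also show that every lattice can be embedded into a lattice of pessimistic rough sets of two equivalences.
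\end{abstract}

\keywords{Equivalence relation, multigranular approximation, rough set, polarity lattice, pseudo-Kleene algebra, representation theorem, lattice variety, finite basis problem}

\maketitle

\section{Introduction and preliminaries} \label{Sec:Intro}

Rough set theory goes back to Z.~Pawlak \cite{Pawlak}, who described a subset of a universe $U$ by two approximations computed from an equivalence on $U$. The same definitions apply to any \emph{tolerance}, that is, to a reflexive and symmetric relation $T$ on $U$. Writing $T(u) = \{v \in U \mid u\,T\,v\}$, the \emph{lower} and \emph{upper approximations} of $X \subseteq U$ are
\[ X_T = \{u \in U \mid T(u) \subseteq X\} \qquad \text{and} \qquad X^T = \{u \in U \mid T(u) \cap X \neq \emptyset\}. \]
The pairs $(X_T,X^T)$ are the \emph{rough sets} of $T$. Ordered componentwise, they form the ordered set $\RS(T)$. We write $X^c$ for $U \setminus X$ and $\wp(U)$ for the power set of $U$.

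A \emph{polarity lattice} is a bounded lattice with an order-reversing involution $\sim$. It is a \emph{pseudo-Kleene algebra} if it satisfies $b \wedge {\sim} b \leq a \vee {\sim} a$, and a \emph{Kleene algebra} if it is also distributive. Embeddings of polarity lattices are required to preserve $\sim$, $0$ and $1$. An inequality $s \leq t$ between terms is regarded as the identity $s \wedge t = s$. A \emph{variety} is a class of algebras defined by a set of identities, and such a set is a \emph{basis} of the variety.

For one equivalence $E$, the laws of rough sets are well understood. J.~Pomyka{\l}a and J.~A.~Pomyka{\l}a \cite{Pomykala} proved that $\RS(E)$ is a Stone lattice, and in particular distributive. With the negation ${\sim}(A,B) = (B^c,A^c)$ it is a Kleene algebra, and A.~Kumar and M.~Banerjee \cite{KB} showed that every Kleene algebra can be embedded into some $\RS(E)$.

Multigranular approximations \cite{Qian,She} combine several equivalences. Throughout, $n$ is a positive integer. An \emph{$n$-space} is a tuple $\cP = (P_1,\ldots,P_n)$ of equivalences on a set $U$, and the classes of these equivalences are its \emph{granules}. The \emph{optimistic approximations} of $X \subseteq U$ are
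\[ X_\cP = X_{P_1} \cup \cdots \cup X_{P_n} \qquad \text{and} \qquad X^\cP = X^{P_1} \cap \cdots \cap X^{P_n}. \]
For $\cP = (P,Q)$ they are denoted by $X_{P+Q}$ and $X^{P+Q}$. The set $X_\cP$ is the union of the granules included in $X$, and $X^\cP = ((X^c)_\cP)^c$. The families
\[ \wp(U)_\cP = \{X_\cP \mid X \subseteq U\} \qquad \text{and} \qquad \wp(U)^\cP = \{X^\cP \mid X \subseteq U\} \]
are complete lattices, and complementation is a dual isomorphism between them. In $\wp(U)_\cP$ we have $A \vee C = A \cup C$ and $A \wedge C = (A \cap C)_\cP$. In $\wp(U)^\cP$ we have $B \wedge C = B \cap C$ and $B \vee C = (B \cup C)^\cP$. A granule meets $X^\cP$ exactly when it meets $X$, so the following hold for $B,C \in \wp(U)^\cP$:
\begin{enumerate}[({G}1)]
\item $u \in B$ if and only if each of $P_1(u), \ldots, P_n(u)$ meets $B$;
\item a granule meets $B \vee C$ if and only if it meets $B$ or $C$.
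\end{enumerate}
We put $\rho(X) = (X_\cP,X^\cP)$. The ordered set of \emph{optimistic rough sets} is
\[ \RS(\cP) = \{\rho(X) \mid X \subseteq U\}, \]
and it carries the negation ${\sim}(A,B) = (B^c,A^c)$. The \emph{pessimistic rough sets} of two equivalences $P$ and $Q$ are the rough sets of the tolerance $P \cup Q$.

J.~J{\"a}rvinen and S.~Radeleczki \cite{JR20} showed that $\RS(P+Q)$ need not be a lattice, and that when it is one, it may fail to be even semimodular. They described its Dedekind--MacNeille completion $\IRS(P+Q)$ as a subdirect product of $\wp(U)_{P+Q}$ and $\wp(U)^{P+Q}$. They also proved that the completion is distributive only if $P$ and $Q$ are \emph{coherent}, that is, $P \cup Q$ is an equivalence. The study was continued by D.~G{\'e}g{\'e}ny, L.~Kov{\'a}cs and S.~Radeleczki \cite{GKR}. It is known that the completion is always a pseudo-Kleene algebra which is \emph{paraorthomodular}, meaning that $a \leq b$ and ${\sim}a \wedge b = 0$ imply $a = b$; see \cite{GKR,JR23}.

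These results say that the familiar lattice laws are lost without coherence. Here we ask what takes their place: which lattices, and which polarity lattices, can be embedded into a lattice of multigranular rough sets? We have not found this question in the literature. The closest model for it is the work of M.~Semenova and F.~Wehrung \cite{SW}, who characterized the sublattices of lattices of order-convex sets by three identities. For optimistic rough sets, the existence of such a finite answer turns out to depend on the presence of the negation.

Section~\ref{Sec:Ideals} contains a construction of $n$-spaces from the ideals of a lattice. In Section~\ref{Sec:Lattices} we show that the lattices embeddable into lattices of optimistic rough sets of $n$ equivalences form a variety, and we give an infinite basis for it. In Section~\ref{Sec:NoBasis} we prove that for $n \geq 2$ no basis in finitely many variables exists. In Section~\ref{Sec:Negation} we prove that two identities suffice for polarity lattices, which extends the theorem of \cite{KB} from one equivalence to any finite number. Section~\ref{Sec:Pessimistic} shows that every lattice can be embedded into a lattice of pessimistic rough sets of two equivalences.

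\section{Approximations and ideals} \label{Sec:Ideals}

We define lattice terms in the variables $c,x,a_1,\ldots,a_n$ by
\[
m_n = x \wedge \bigwedge_{i<j} (a_i \vee a_j), \qquad
p_n = (c \vee m_n) \wedge \bigwedge_{i} (c \vee a_i), \qquad
q_n = c \vee \bigvee_{i} (x \wedge a_i),
\]
where $m_1 = x$. Let $(\mathrm{W}_n)$ be the identity $p_n \leq q_n$. Its dual $(\mathrm{W}_n^d)$ is $q_n^d \leq p_n^d$, where $t^d$ is obtained from $t$ by interchanging $\vee$ and $\wedge$. The identity $(\mathrm{W}_1)$ is the distributive law, and $(\mathrm{W}_2)$ reads
\[ (c \vee a_1) \wedge (c \vee a_2) \wedge \big(c \vee (x \wedge (a_1 \vee a_2))\big) \leq c \vee (x \wedge a_1) \vee (x \wedge a_2). \]
The role of the pairwise joins in $m_n$ is similar to their role in the identity (U) of \cite{SW}.

\begin{lemma} \label{Lem:Sound}
For any $n$-space $\cP$, the lattice $\wp(U)^\cP$ satisfies $(\mathrm{W}_n)$ and $\wp(U)_\cP$ satisfies $(\mathrm{W}_n^d)$.
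\end{lemma}

\begin{proof}
By duality, we need only consider $\wp(U)^\cP$. By (G1), it suffices to show that a granule $G$ which meets $p_n$ also meets $q_n$. This is clear if $G$ meets $c$. Otherwise, by (G2), $G$ meets every $a_i$ and contains a point $u \in m_n$. Let $G = P_k(u)$.

Suppose that $u$ belongs to no $a_i$. By (G1), for each $i$ there is an index $k(i)$ such that $P_{k(i)}(u) \cap a_i = \emptyset$, and necessarily $k(i) \neq k$. Only $n-1$ indices are available, so $k(i) = k(j)$ for some $i < j$. By (G2), the granule $P_{k(i)}(u)$ is disjoint from $a_i \vee a_j$, which contradicts $u \in m_n$. Hence $u \in x \wedge a_i \subseteq q_n$ for some $i$.
\end{proof}

To pass from lattices to spaces we use maximal disjoint filters and ideals, as in the representation theory of A.~Urquhart \cite{Urquhart}. Filters and ideals are assumed to be nonempty. For a filter $F$ of a lattice $L$, let $\Max(F)$ be the set of ideals that are maximal among those disjoint from $F$. For an ideal $I$, the set of filters $\Max(I)$ is defined dually. By Zorn's Lemma, each ideal disjoint from $F$ is included in a member of $\Max(F)$, and so $L \setminus F = \bigcup \Max(F)$. Maximality gives the following facts:
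\begin{enumerate}[({M}1)]
\item if $I \in \Max(F)$ and $y_1,\ldots,y_k \notin I$, then there is $c \in I$ with $c \vee y_i \in F$ for all $i$;
\item if $F \in \Max(I)$ and $y_1,\ldots,y_k \notin F$, then there is $x \in F$ with $x \wedge y_i \in I$ for all $i$.
\end{enumerate}

\begin{definition}
An ideal $I$ is \emph{irreducible} if $I \in \Max(F)$ for some filter $F$. It is \emph{$n$-thin} if
\[ a_i \notin I \ \text{ and } \ x \wedge a_i \in I \ \text{ for all } i \leq n \quad \Longrightarrow \quad m_n(x,a_1,\ldots,a_n) \in I. \]
\end{definition}

\begin{lemma} \label{Lem:Thin}
If $I$ is an $n$-thin ideal and $F \in \Max(I)$, then $\Max(F) \cup \{I\}$ has at most $n$ members.
\end{lemma}

\begin{proof}
Suppose that $J_1,\ldots,J_n \in \Max(F)$ are distinct and different from $I$. Since $I$ is disjoint from $F$, no $J_i$ is included in $I$, and we may choose $a_i \in J_i \setminus I$. For $i < j$, the ideal generated by $J_i \cup J_j$ meets $F$. After enlarging each $a_i$ within $J_i$, we therefore have $a_i \vee a_j \in F$ for all $i<j$. No $a_i$ is in $F$, so (M2) gives $x \in F$ such that $x \wedge a_i \in I$ for all $i$. Now $m_n(x,a_1,\ldots,a_n)$ belongs to both $F$ and $I$, a contradiction.
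\end{proof}

\begin{proposition} \label{Prop:Construction}
Let $\mathcal{I}$ be a set of $n$-thin ideals and $\mathcal{G}$ a set of filters of a lattice $L$. Assume that $\Max(I) \subseteq \mathcal{G}$ for all $I \in \mathcal{I}$ and $\Max(F) \subseteq \mathcal{I}$ for all $F \in \mathcal{G}$. For $u = (u_1,\ldots,u_n) \in \mathcal{I}^n$, put $F_u = L \setminus (u_1 \cup \cdots \cup u_n)$. Define an $n$-space $\cP$ and a map $h$ on $L$ by
\[ U = \{u \in \mathcal{I}^n \mid F_u \in \mathcal{G}\}, \qquad u \, P_k \, v \iff u_k = v_k, \qquad h(y) = \{u \in U \mid y \in F_u\}. \]
\begin{enumerate}[\rm (i)]
\item The map $h$ is a lattice homomorphism from $L$ to $\wp(U)^\cP$, and it preserves the bounds that exist in $L$.
\item If some $I \in \mathcal{I}$ contains $z$ but not $y$, then $h(y) \nsubseteq h(z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that for $I \in \mathcal{I}$, $y \in L$ and $k \leq n$,
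\begin{equation} \label{Eq:Key}
y \notin I \iff v_k = I \ \text{ for some } v \in h(y).
\end{equation}
The implication from right to left is clear. Let $y \notin I$ and choose $F \in \Max(I)$ containing $y$. Then $F \in \mathcal{G}$ and $\Max(F) \subseteq \mathcal{I}$. By Lemma~\ref{Lem:Thin}, the members of $\Max(F) \cup \{I\}$ can be listed, possibly with repetitions, as an $n$-tuple $v$ with $v_k = I$. Their union is $L \setminus F$, so $F_v = F$ and $v \in h(y)$.

(i) By \eqref{Eq:Key}, the granule $P_k(u)$ meets $h(y)$ if and only if $y \notin u_k$. This gives $h(y)^\cP = h(y)$. Because each $u_k$ is an ideal, it also gives
\[ (h(y) \cup h(z))^\cP = \{u \in U \mid (\forall k)\ y \notin u_k \text{ or } z \notin u_k\} = h(y \vee z). \]
Each $F_u$ is a filter, so $h(y \wedge z) = h(y) \cap h(z)$. A least element belongs to no $F_u$, and a greatest element belongs to all of them.

(ii) By \eqref{Eq:Key}, there is $v \in h(y)$ with $v_1 = I$. Since $z \in v_1$, we have $v \notin h(z)$.
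\end{proof}

\begin{corollary} \label{Cor:Upper}
A lattice satisfying $(\mathrm{W}_n)$ can be embedded into $\wp(U)^\cP$ for some $n$-space $\cP$. A lattice satisfying $(\mathrm{W}_n^d)$ can be embedded into some $\wp(U)_\cP$.
\end{corollary}

\begin{proof}
Let $L$ satisfy $(\mathrm{W}_n)$, and let $I \in \Max(F)$ for some filter $F$. Suppose that $a_i \notin I$ and $x \wedge a_i \in I$ for all $i$, but $m_n \notin I$. By (M1), there is $c \in I$ such that $c \vee m_n$ and all $c \vee a_i$ are in $F$. Then $p_n \in F$ and $q_n \in I$, which contradicts $p_n \leq q_n$. Thus every irreducible ideal is $n$-thin.

We apply Proposition~\ref{Prop:Construction} to the set of all irreducible ideals and the set of all filters. If $y \nleq z$, then some irreducible ideal contains $z$ but not $y$, so $h$ is an embedding. The second claim is dual.
\end{proof}

\section{Lattices of optimistic rough sets} \label{Sec:Lattices}

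For an $n$-space $\cP$ on $U$, we denote
\[ \AP(\cP) = \{(A,B) \in \wp(U)_\cP \times \wp(U)^\cP \mid A \subseteq B\}. \]
This is a sublattice of $\wp(U)_\cP \times \wp(U)^\cP$ which includes $\RS(\cP)$, and it is a polarity lattice under $\sim$. The proof of (i) in the next lemma is the density argument of \cite[Section~4]{JR20}.

\begin{lemma} \label{Lem:AP}
Let $\cP$ be an $n$-space on $U$.
\begin{enumerate}[\rm (i)]
\item If $\RS(\cP)$ is a lattice, then it is a polarity sublattice of $\AP(\cP)$.
\item There is an $n$-space $\cP'$ on $U \times \{0,1\}$ such that $\RS(\cP') \cong \AP(\cP)$ as polarity lattices.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(C,D)$ be the meet of $\rho(X)$ and $\rho(Y)$ in $\RS(\cP)$. If a granule $G$ is included in $X_\cP \cap Y_\cP$, then $\rho(G)$ is a lower bound of $\rho(X)$ and $\rho(Y)$, and so $G \subseteq C$. Hence $C = (X_\cP \cap Y_\cP)_\cP$.

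Let $u \in X^\cP \cap Y^\cP$. Then $\{u\}^\cP \subseteq X^\cP \cap Y^\cP$. The set $\{u\}_\cP$ is empty unless $\{u\}$ is a granule, and in that case $u \in X_\cP \cap Y_\cP$. Thus $\rho(\{u\})$ is also a lower bound, and $u \in D$. Hence $D = X^\cP \cap Y^\cP$. The meets of $\RS(\cP)$ are therefore those of $\AP(\cP)$, and by applying $\sim$ we obtain the same for joins.

(ii) Let $(u,i) \, P_k' \, (v,j)$ mean $u \, P_k \, v$. For $X \subseteq U \times \{0,1\}$, let $Y$ consist of the points of $U$ having both copies in $X$, and let $Z$ consist of those having at least one copy in $X$. The rough set of $X$ is $(Y_\cP \times \{0,1\}, Z^\cP \times \{0,1\})$, and $(Y_\cP,Z^\cP) \in \AP(\cP)$. Every $(A,B) \in \AP(\cP)$ is obtained in this way from $X = (B \times \{0\}) \cup (A \times \{1\})$.
\end{proof}

\begin{definition}
A lattice, or a polarity lattice, is \emph{$n$-representable} if it can be embedded into $\RS(\cP)$ for some $n$-space $\cP$ such that $\RS(\cP)$ is a lattice. We denote by $\mathbf{R}_n$ the class of $n$-representable lattices.
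\end{definition}

By Lemma~\ref{Lem:AP}, being $n$-representable is the same as being embeddable into some $\AP(\cP)$. For $n = 2$ it is also the same as being embeddable into some $\IRS(P+Q)$, because $\IRS(P+Q)$ is a polarity sublattice of $\AP(P+Q)$ which includes $\RS(P+Q)$; see \cite[Section~4]{JR20}. An equivalence may be repeated in a space, so $\mathbf{R}_n \subseteq \mathbf{R}_{n+1}$.

\begin{lemma} \label{Lem:Product}
If $\cP$ and $\mathcal{Q}$ are $n$-spaces on $U$ and $U'$, then $\wp(U)^\cP \times \wp(U')_{\mathcal{Q}}$ is an $n$-representable lattice.
\end{lemma}

\begin{proof}
We may assume that $U$ and $U'$ are disjoint. The relations $P_k \cup Q_k$ form an $n$-space $\mathcal{S}$ on $U \cup U'$, and $(B,A) \mapsto (A, B \cup U')$ is a lattice embedding into $\AP(\mathcal{S})$.
\end{proof}

Next we describe a basis of $\mathbf{R}_n$, using the method of K.~A.~Baker \cite{Baker}. A \emph{translation} of length $k \geq 1$ is a composite of $k$ maps of the form $z \mapsto (z \vee y) \wedge y'$. We need the following consequence of Dilworth's description of lattice congruences; see \cite[Chapter~1]{JipsenRose}.
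\begin{enumerate}[(D)]
\item If $u < v$ are identified by the congruence generated by a set of pairs $\alpha \leq \beta$, then $u \leq f(\alpha) < f(\beta) \leq v$ for one of these pairs and some translation $f$.
\end{enumerate}
Consider the terms
\[ \alpha = p_n \wedge q_n, \quad \beta = p_n \qquad \text{and} \qquad \gamma = p_n^d \wedge q_n^d, \quad \delta = q_n^d, \]
where the two pairs are written in disjoint sets of variables. Thus $(\mathrm{W}_n)$ is $\alpha = \beta$ and $(\mathrm{W}_n^d)$ is $\gamma = \delta$. Let $f$ and $g$ be translations of length $k$ whose parameters are distinct new variables. We introduce the identity
\begin{equation} \tag{$\mathrm{B}_{n,k}$}
\big(f(\beta) \vee g(\gamma)\big) \wedge \big(f(\alpha) \vee g(\delta)\big) \leq f(\alpha) \vee g(\gamma).
\end{equation}
For a lattice $L$, let $\theta_L$ be the congruence generated by all values of the pair $(\alpha,\beta)$, and let $\psi_L$ be the one generated by all values of $(\gamma,\delta)$. These are the smallest congruences whose quotients satisfy $(\mathrm{W}_n)$ and $(\mathrm{W}_n^d)$, respectively.

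\begin{theorem} \label{Thm:Variety}
For a lattice $L$ and $n \geq 1$, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item $L$ is $n$-representable;
\item $L$ satisfies $(\mathrm{B}_{n,k})$ for all $k \geq 1$;
\item $\theta_L \cap \psi_L$ is the identity relation.
\end{enumerate}
In particular, $\mathbf{R}_n$ is a variety.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): If $\alpha = \beta$ or $\gamma = \delta$, then one of the two joins on the left side of $(\mathrm{B}_{n,k})$ equals the right side. By Lemma~\ref{Lem:Sound}, the identity holds in $\wp(U)^\cP$ and in $\wp(U)_\cP$. It therefore holds in every sublattice of $\AP(\cP)$.

(b)$\Rightarrow$(c): Suppose that $\theta_L \cap \psi_L$ identifies two elements $u < v$. We apply (D) to $\theta_L$ and obtain $u \leq f(\alpha) < f(\beta) \leq v$. Congruence classes are convex, so $\psi_L$ identifies $f(\alpha)$ and $f(\beta)$. A second application of (D) gives
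\[ u \leq f(\alpha) \leq g(\gamma) < g(\delta) \leq f(\beta) \leq v. \]
Composing with $z \mapsto (z \vee u) \wedge v$ does not change these values, so we may assume that $f$ and $g$ have the same length $k$. The left side of $(\mathrm{B}_{n,k})$ is now $g(\delta)$ and the right side is $g(\gamma)$, contrary to (b).

(c)$\Rightarrow$(a): The lattice $L$ embeds into $L/\theta_L \times L/\psi_L$. This product is $n$-representable by Corollary~\ref{Cor:Upper} and Lemma~\ref{Lem:Product}.
\end{proof}

If $L$ is finite, the construction yields a finite universe. For fixed $n$, condition (c) can be tested in time polynomial in $|L|$.

\begin{example} \label{Exa:Diamonds}
Let $\mathbf{M}_k$ be the lattice of length two with $k \geq 3$ atoms. We show that for $n \geq 2$, the least number of equivalences needed to represent $\mathbf{M}_{n+1}$ is $n$.

Let $U$ consist of the $n$-tuples of distinct atoms of $\mathbf{M}_{n+1}$, and let $P_k$ be equality of the $k$th entries. For an atom $a$, let $B_a$ be the set of tuples omitting $a$. The granule $\{u \mid u_k = b\}$ meets $B_a$ exactly when $b \neq a$. It follows that the sets $B_a$ belong to $\wp(U)^\cP$, and that any two of them have meet $\emptyset$ and join $U$. Hence $\mathbf{M}_{n+1} \in \mathbf{R}_n$.

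On the other hand, if $c,x,a_1,\ldots,a_{n-1}$ are the atoms of $\mathbf{M}_{n+1}$, then $p_{n-1} = 1$ and $q_{n-1} = c$. Since $\mathbf{M}_{n+1}$ is simple and self-dual, both congruences in Theorem~\ref{Thm:Variety}(c), formed for $n-1$, are the universal relation. Hence $\mathbf{M}_{n+1} \notin \mathbf{R}_{n-1}$.

The inclusions $\mathbf{R}_1 \subset \mathbf{R}_2 \subset \cdots$ are thus proper. Every finite lattice $L$ belongs to one of these varieties: if $n > |L|$, then two of the $a_i$ coincide, and $(\mathrm{W}_n)$ holds.
\end{example}

\section{Nonexistence of a finite basis} \label{Sec:NoBasis}

Theorem~\ref{Thm:Variety} shows that $\mathbf{R}_n$ is the join of the varieties defined by $(\mathrm{W}_n)$ and by $(\mathrm{W}_n^d)$. B.~J{\'o}nsson \cite{Jonsson} showed that a join of two finitely based lattice varieties need not be finitely based. We prove that this is what happens for rough sets.

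We use a long and narrow lattice in which $(\mathrm{W}_n)$ fails at the top and $(\mathrm{W}_n^d)$ fails at the bottom. The two failures are linked by congruences, but a sublattice with few generators cannot contain the link. Narrow lattices were used in finite basis problems already in \cite{McKenzie,FMN}.

Fix $n \geq 2$ and $r \geq 1$, and put $N = 2r+2$. Let
\[ V = \{s_1,\ldots,s_n\} \cup \{0,1,\ldots,N\} \cup \{t_1,\ldots,t_n\} \]
be a disjoint union. We call the following subsets of $V$ \emph{basic}:
\[ \{s_i,0\}, \qquad \{k,k+1\}, \qquad \{N,t_1,\ldots,t_n\}, \qquad \{t_i\} \qquad (1 \leq i \leq n, \ 0 \leq k < N). \]
The unions of basic sets, including $\emptyset$, form a lattice $\mathcal{F}$. In it, $X \vee Y = X \cup Y$, and $X \wedge Y$ is the union of the basic sets included in $X \cap Y$. We define a chain in $\mathcal{F}$ by
\[ D_k = \{s_1,\ldots,s_n,0,\ldots,k\} \quad \text{for } 0 \leq k < N, \]
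together with $D_k = \emptyset$ for $k < 0$ and $D_k = V$ for $k \geq N$. Let
\[ L_{n,r} = \{X \in \mathcal{F} \mid D_k \subseteq X \subseteq D_{k+3} \text{ for some integer } k\}. \]
If $X \in [D_k,D_{k+3}]$ and $Y \in [D_l,D_{l+3}]$ with $k \leq l$, then $X \wedge Y$ lies in the first interval and $X \vee Y$ in the second. So $L_{n,r}$ is a sublattice of $\mathcal{F}$.

\begin{lemma} \label{Lem:NotRep}
The lattice $L = L_{n,r}$ is not $n$-representable.
\end{lemma}

\begin{proof}
We show that $\theta_L$ and $\psi_L$ both identify $D_{N-2}$ and $D_{N-1}$, so that Theorem~\ref{Thm:Variety}(c) fails. For $1 \leq k \leq N-2$, the set $E_k = D_{k-1} \cup \{k+1,k+2\}$ belongs to $L$.

We begin with $\psi_L$. The sets
\[ c = \{0,1\}, \qquad x = \{1,2\}, \qquad a_i = \{s_i,0\} \]
lie in $[D_{-1},D_2]$ and hence in $L$. The meet of any two of them is empty, so $p_n^d = \emptyset$. Since $c \subseteq x \cup a_i$ for all $i$, we have $q_n^d = c$. Thus $\psi_L$ identifies $\emptyset$ and $\{0,1\}$. Joining with $D_0$, we see that it identifies $D_0$ and $D_1$. For $1 \leq k \leq N-2$,
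\[ (D_{k-1} \vee E_k) \wedge D_{k+1} = D_{k-1} \qquad \text{and} \qquad (D_k \vee E_k) \wedge D_{k+1} = D_{k+1}. \]
The first equality holds because no basic set containing $k+1$ is included in $D_{k-1} \cup \{k+1\}$. So a congruence which identifies $D_{k-1}$ and $D_k$ also identifies $D_k$ and $D_{k+1}$. By induction, $\psi_L$ identifies $D_{N-2}$ and $D_{N-1}$.

For $\theta_L$, we take
\[ c = V \setminus \{N\}, \qquad x = V \setminus \{N-1\}, \qquad a_i = V \setminus \{t_i\}. \]
These are unions of basic sets and they include $D_{N-2}$, so they belong to $L$. The join of any two of them is $V$, whence $p_n = V$. Neither of the two basic sets containing $N$ is included in $x \cap a_i$. Therefore $x \wedge a_i \subseteq c$ and $q_n = c$. Thus $\theta_L$ identifies $c$ and $V$. Now
\[ (c \wedge E_{N-2}) \vee D_{N-2} = D_{N-2} \qquad \text{and} \qquad (V \wedge E_{N-2}) \vee D_{N-2} = D_{N-1} \cup \{N\}. \]
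By convexity, $\theta_L$ identifies $D_{N-2}$ and $D_{N-1}$.
\end{proof}

\begin{lemma} \label{Lem:Local}
Every sublattice of $L_{n,r}$ generated by at most $r$ elements is $2$-representable.
\end{lemma}

\begin{proof}
An element of $[D_l,D_{l+3}]$ is comparable with $D_k$ for all $k$ other than $l+1$ and $l+2$. Since $N > 2r$, there is $k$ with $0 \leq k < N$ such that $D_k$ is comparable with all the generators. The elements of $\mathcal{F}$ comparable with $D_k$ form a sublattice, and the map $X \mapsto (X \wedge D_k, X \vee D_k)$ embeds it into the product
\[ [\emptyset,D_k] \times [D_k,V] \]
of two intervals of $\mathcal{F}$. By Lemma~\ref{Lem:Product}, it suffices to show that the first factor is an upper and the second a lower approximation lattice of two equivalences.

Let $U$ be the set of basic sets included in $D_k$. Each member of $U$ consists of one even number and one other point. Let $P$ relate the members having the same even number, and let $Q$ relate those having the same other point. For $Y \subseteq U$, the set $Y^{P+Q}$ consists of the members of $U$ included in $\bigcup Y$. Hence $B \mapsto \bigcup B$ is an isomorphism from $\wp(U)^{P+Q}$ onto $[\emptyset,D_k]$.

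Let $U' = V \setminus D_k$. The map $X \mapsto X \cap U'$ is an isomorphism from $[D_k,V]$ onto the lattice of unions of the sets
\[ \{k+1\},\ \{k+1,k+2\},\ \ldots,\ \{N-1,N\},\ \{N,t_1,\ldots,t_n\} \]
and the singletons $\{t_i\}$. We distribute the displayed sets alternately into two families, and we add the singletons $\{t_i\}$ to the family that does not contain $\{N,t_1,\ldots,t_n\}$. Both families are then partitions of $U'$. If $P'$ and $Q'$ are the corresponding equivalences, then $[D_k,V] \cong \wp(U')_{P'+Q'}$.
\end{proof}

\begin{theorem} \label{Thm:NoBasis}
Let $n \geq 2$. No lattice variety $\mathbf{V}$ with $\mathbf{R}_2 \subseteq \mathbf{V} \subseteq \mathbf{R}_n$ has a basis in finitely many variables. In particular, $\mathbf{R}_n$ is not defined by any finite set of first-order sentences.
\end{theorem}

\begin{proof}
Suppose that $\mathbf{V}$ has a basis in $r$ variables. These identities hold in $\mathbf{R}_2$, so they hold in $L_{n,r}$ by Lemma~\ref{Lem:Local}. Then $L_{n,r} \in \mathbf{V} \subseteq \mathbf{R}_n$, contrary to Lemma~\ref{Lem:NotRep}. By the compactness theorem, a variety defined by finitely many first-order sentences has a finite basis.
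\end{proof}

\section{Optimistic rough sets with negation} \label{Sec:Negation}

The argument of the previous section depends on the fact that the lattice operations cannot tell, near a given element, which of the two approximations is responsible for it. The negation supplies this information. We consider the identities
\begin{align}
(c \vee b) \wedge (c \vee {\sim} b) \wedge (c \vee x) &\leq c \vee (x \wedge a) \vee (x \wedge {\sim} a), \tag{N} \\
(c \vee b) \wedge (c \vee {\sim} b) \wedge p_n &\leq q_n, \tag{$\mathrm{N}_n$}
\end{align}
where $c$ is the variable occurring in $p_n$ and $q_n$. With $c = 0$ and $x = 1$, identity (N) becomes the pseudo-Kleene inequality.

\begin{lemma} \label{Lem:NegSound}
For any $n$-space $\cP$, the polarity lattice $\AP(\cP)$ satisfies {\rm (N)} and $(\mathrm{N}_n)$.
\end{lemma}

\begin{proof}
Let $b = (A,B)$, and let $C$ be the lower component of $c$. The lower components of $c \vee b$ and $c \vee {\sim} b$ are $C \cup A$ and $C \cup B^c$. Their intersection is $C$, because $A \subseteq B$. Both right sides are above $c$, so both identities hold in the lower component.

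In the upper component, $(\mathrm{N}_n)$ follows from Lemma~\ref{Lem:Sound}. The upper components of $a$ and ${\sim} a$ cover $U$. Hence $(x \wedge a) \vee (x \wedge {\sim} a)$ and $x$ have the same upper component, which gives (N).
\end{proof}

We call an ideal or a filter of a polarity lattice \emph{total} if it contains $y$ or ${\sim} y$ for every element $y$.

\begin{lemma} \label{Lem:NotTotal}
Let $K$ be a polarity lattice satisfying {\rm (N)} and $(\mathrm{N}_n)$, and let $I$ be an irreducible ideal of $K$ which is not total. Then $I$ is $n$-thin, and every filter in $\Max(I)$ is total.
\end{lemma}

\begin{proof}
Let $I \in \Max(F_0)$, and choose $b$ such that $b \notin I$ and ${\sim} b \notin I$.

Suppose that $a_i \notin I$ and $x \wedge a_i \in I$ for all $i$, but $m_n \notin I$. By (M1), there is $c \in I$ whose joins with $b$, ${\sim} b$, $m_n$ and all the $a_i$ are in $F_0$. The left side of $(\mathrm{N}_n)$ is then in $F_0$ and the right side is in $I$, which is impossible. So $I$ is $n$-thin.

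Suppose that $F \in \Max(I)$ contains neither $a$ nor ${\sim} a$. By (M2), there is $x \in F$ such that $x \wedge a$ and $x \wedge {\sim} a$ are in $I$. Since $x \notin I$, (M1) gives $c \in I$ whose joins with $b$, ${\sim} b$ and $x$ are in $F_0$. Now the left side of (N) is in $F_0$ and the right side is in $I$, again a contradiction.
\end{proof}

\begin{theorem} \label{Thm:Negation}
Let $n \geq 1$. A polarity lattice is $n$-representable if and only if it satisfies {\rm (N)} and $(\mathrm{N}_n)$.
\end{theorem}

\begin{proof}
Necessity follows from Lemmas~\ref{Lem:AP} and~\ref{Lem:NegSound}. Let $K$ satisfy the two identities. Let $\mathcal{G}$ be the set of total filters of $K$, and put $\mathcal{I} = \bigcup \{\Max(F) \mid F \in \mathcal{G}\}$.

To apply Proposition~\ref{Prop:Construction}, we must show that each $I \in \mathcal{I}$ is $n$-thin and satisfies $\Max(I) \subseteq \mathcal{G}$. If $I$ is not total, this is Lemma~\ref{Lem:NotTotal}. Assume that $I$ is total, and let $I \in \Max(F)$ with $F \in \mathcal{G}$. If $y \notin I$, then ${\sim} y \in I$, so ${\sim} y \notin F$ and $y \in F$. Thus $F = K \setminus I$ and $\Max(I) = \{F\} \subseteq \mathcal{G}$. Moreover, since $K \setminus I$ is a filter, $a_1 \notin I$ and $x \wedge a_1 \in I$ imply $x \in I$. As $m_n \leq x$, the ideal $I$ is $n$-thin.

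Let $\cP$ and $h \colon K \to \wp(U)^\cP$ be given by Proposition~\ref{Prop:Construction}. We define
\[ \varphi(y) = \big( h({\sim} y)^c, \, h(y) \big). \]
Each filter $F_u$ is total, so $h(y) \cup h({\sim} y) = U$ and $\varphi(y) \in \AP(\cP)$. The first component of $\varphi$ is obtained by composing $h$ with two dual isomorphisms. Therefore $\varphi$ is a lattice homomorphism which preserves the bounds. In addition,
\[ \varphi({\sim} y) = \big( h(y)^c, \, h({\sim} y) \big) = {\sim} \varphi(y). \]

It remains to show that $y \nleq z$ implies $\varphi(y) \nleq \varphi(z)$. Choose an ideal $J$ containing $z$ which is maximal among those omitting $y$. Then $J$ is irreducible. Choose $F \in \Max(J)$ containing $y$. Every ideal properly including $J$ contains $y$, so $J \in \Max(F)$. By Lemma~\ref{Lem:NotTotal}, at least one of $F$ and $J$ is total.

If $F$ is total, then $J \in \mathcal{I}$, and $h(y) \nsubseteq h(z)$ by Proposition~\ref{Prop:Construction}(ii). If $J$ is total, then ${\sim} J = \{{\sim} w \mid w \in J\}$ is a total filter, and the ideal ${\sim} F$ belongs to $\Max({\sim} J) \subseteq \mathcal{I}$. This ideal contains ${\sim} y$ but not ${\sim} z$. Hence $h({\sim} z) \nsubseteq h({\sim} y)$, that is, $h({\sim} y)^c \nsubseteq h({\sim} z)^c$. In both cases $\varphi(y) \nleq \varphi(z)$.

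We have embedded $K$ into $\AP(\cP)$, and Lemma~\ref{Lem:AP}(ii) completes the proof.
\end{proof}

\begin{example}
The pseudo-Kleene and paraorthomodular laws are not sufficient for representability. Let $K$ be the six-element ortholattice with atoms $a$, ${\sim} a$, $b$, ${\sim} b$. It is a paraorthomodular pseudo-Kleene algebra. For $c = a$ and $x = b$, the left side of (N) is $1$ and the right side is $a$. So $K$ is not $n$-representable as a polarity lattice for any $n$. Its underlying lattice $\mathbf{M}_4$ is $3$-representable by Example~\ref{Exa:Diamonds}.
\end{example}

We close this section by showing that identities can be tested on finite universes. An analogous result for $n$-distributive lattices is due to L.~Santocanale and F.~Wehrung \cite[Theorem~6.3]{SaW}.

\begin{proposition} \label{Prop:Finite}
Let $s$ and $t$ be terms in $\vee,\wedge,\sim,0,1$, each having at most $\ell$ occurrences of $\vee$ and $\wedge$. If $s \leq t$ fails in an $n$-representable polarity lattice, then it fails in $\AP(\cP)$ for an $n$-space on at most $(n+1)^\ell$ points. Consequently, the identities of $n$-representable polarity lattices, and those of $\mathbf{R}_n$, are decidable.
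\end{proposition}

\begin{proof}
Let $s \leq t$ fail in some $\AP(\cP)$ at elements $(A_i,B_i)$. Replacing the inequality by ${\sim} t \leq {\sim} s$ if necessary, we may assume that it fails in the upper component. We may also assume that $\sim$ is applied to variables only.

For $Y \subseteq U$, restrict the equivalences to $Y$. Let $s[Y]$ be the upper component of the value of $s$ at the pairs $(A_i \cap Y, B_i \cap Y)$ in the restricted space. Then $(s_1 \wedge s_2)[Y] = s_1[Y] \cap s_2[Y]$, and
\[ (s_1 \vee s_2)[Y] = \{u \in Y \mid \text{every } P_k(u) \text{ meets } s_1[Y] \cup s_2[Y]\}. \]
By induction on terms, $Y \subseteq Y'$ implies $s[Y] \subseteq s[Y']$.

A second induction shows that each $u \in s[U]$ belongs to $s[Y]$ for some $Y$ with $|Y| \leq (n+1)^\ell$. If $\ell = 0$, we take $Y = \{u\}$. For a meet, we take the union of the two sets obtained for $u$. For a join, we choose a point of $s_1[U] \cup s_2[U]$ in each $P_k(u)$, and take $u$ together with the $n$ sets obtained for these points.

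Finally, if $u \in s[U] \setminus t[U]$ and $Y$ is as above, then $u \in s[Y] \setminus t[Y]$.
\end{proof}

\section{Pessimistic rough sets} \label{Sec:Pessimistic}

For a tolerance $T$ on $U$, the sets $X^T$ form a complete lattice $\wp(U)^T$ with
\[ B \vee C = B \cup C \qquad \text{and} \qquad B \wedge C = (B_T \cap C_T)^T. \]
The sets $X_T$ form a complete lattice $\wp(U)_T$ in which $A \vee C = ((A \cup C)^T)_T$. We also have $(X_T)^T \subseteq X \subseteq (X^T)_T$, and hence $((X^T)_T)^T = X^T$ and $((X_T)^T)_T = X_T$; see \cite[Section~1]{JR20}.

\begin{theorem} \label{Thm:Pessimistic}
For every lattice $L$, there are equivalences $P$ and $Q$ such that $\RS(P \cup Q)$ is a lattice and $L$ can be embedded into it.
\end{theorem}

\begin{proof}
Let $U = \{(a,b,i) \in L \times L \times \{0,1\} \mid a \nleq b\}$. Let $P$ be equality of the first entries and $Q$ equality of the second entries, and put $T = P \cup Q$. For $x \in L$, define
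\[ A_x = \{(a,b,i) \in U \mid a \leq x\} \qquad \text{and} \qquad B_x = \{(a,b,i) \in U \mid x \nleq b\}. \]
If $(a,b,i)$ is $T$-related to a member of $A_x$, then $x \nleq b$. Conversely, if $x \nleq b$, then $(a,b,i)$ is $Q$-related to $(x,b,i) \in A_x$. So $(A_x)^T = B_x$, and in particular $A_x \subseteq (B_x)_T$. If $a \nleq x$, then $(a,b,i)$ is $P$-related to $(a,x,i) \notin B_x$. Hence $(B_x)_T = A_x$. In $\wp(U)^T$ we now have
\[ B_x \vee B_y = B_x \cup B_y = B_{x \vee y} \qquad \text{and} \qquad B_x \wedge B_y = (A_x \cap A_y)^T = B_{x \wedge y}. \]
If $x \nleq y$, then $(x,y,0) \in B_x \setminus B_y$. Thus $x \mapsto B_x$ embeds $L$ into $\wp(U)^T$.

Next we show that
\begin{equation} \label{Eq:Pess}
\RS(T) = \{(A,B) \in \wp(U)_T \times \wp(U)^T \mid A^T \subseteq B_T\}.
\end{equation}
Every rough set belongs to the right side. Given $(A,B)$ in the right side, let $X$ consist of $A^T$ and the points of $B_T$ with third entry $0$. The points $(a,b,0)$ and $(a,b,1)$ have the same $T$-neighbourhood. Therefore $X^T = (B_T)^T = B$ and $X_T = (A^T)_T = A$, which proves \eqref{Eq:Pess}.

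For two members $(A,B)$ and $(A',B')$ of $\RS(T)$,
\[ (A \vee A')^T = A^T \cup (A')^T \subseteq B_T \cup B'_T \subseteq (B \vee B')_T. \]
So $\RS(T)$ is closed under the joins of $\wp(U)_T \times \wp(U)^T$. It is closed under $\sim$, and hence also under meets. By \eqref{Eq:Pess}, the map $x \mapsto (\emptyset,B_x)$ embeds $L$ into this lattice.
\end{proof}

\section*{Some concluding remarks}

Optimistic rough sets of two equivalences need not form a distributive lattice, but their completion always satisfies nontrivial identities. These identities characterize the embeddable lattices, and the same is true for any finite number $n$ of equivalences. The varieties $\mathbf{R}_n$ form a strictly increasing chain, so the lattice alone gives a lower bound for the number of equivalences that produced it. For $n \geq 2$ the variety $\mathbf{R}_n$ has no basis in finitely many variables. Nevertheless, its members are exactly the sublattices of the polarity lattices satisfying the two identities (N) and $(\mathrm{N}_n)$. Lattices of pessimistic rough sets satisfy no common nontrivial lattice identity, even for two equivalences.

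Our results concern embeddings, and we have not characterized the lattices isomorphic to some $\RS(\cP)$. We also leave open which polarity lattices can be embedded into lattices of pessimistic rough sets of two equivalences, and the exact complexity of the decision problems in Proposition~\ref{Prop:Finite}.

\end{document}
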